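# A Sharp Noise Threshold for the Identifiability of Neural Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Galanti, Nabati and Wolf showed that a neural structural causal model between random vectors can be reversed only if its components solve a differential equation. Their argument needs invertible outer networks, and it does not show that the equation fails. We prove generic identifiability without invertibility and determine how much noise a reversal requires.

Let the cause and the effect have dimensions $d_x$ and $d_y$. After an arbitrarily small random perturbation of the cause and noise laws, a nondegenerate model almost surely has no backward neural model with fewer than $d_x+d_y$ noise coordinates, even locally. This holds for all depths, widths, weights and backward noise laws. The threshold is sharp. With $d_x+d_y$ noise coordinates, a finite ReLU network exactly reverses every smooth positive density on a cube, and a sigmoid network locally reverses every positive analytic conditional density.

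## 1 Introduction

Observational data can reveal a causal direction only if the admissible mechanisms are restricted. In a structural causal model (SCM), the effect is computed from the cause and an independent noise. Classical identifiability results restrict the way in which this noise enters. Galanti, Nabati and Wolf (2020) proposed to require only that the mechanisms be neural networks.

Their identifiability theorem (Thm. 1 of their paper) states that neural SCMs in both directions force a differential equation. The proof passes to a post-nonlinear form and applies a lemma that assumes invertible outer maps and smooth densities. In effect, the backward noise has the dimension of the cause. The resulting equation contains the unknown backward networks, so it leaves open whether reversible models are rare.

We show that the answer depends on the dimension $k$ of the backward noise. For $k<d_x+d_y$, reversible models are rare, even if the backward network is non-invertible and its noise is singular, unbounded or has dependent coordinates. For $k=d_x+d_y$, identifiability breaks down.

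### 1.1 Problem Setup

The forward model is
$$Y=\Psi(X,E),\qquad X\perp E,\qquad X\in\mathbb R^{d_x},\ E\in\mathbb R^{d_e},\ Y\in\mathbb R^{d_y},\tag{1}$$
where $\Psi$ is Borel. We put $d=d_x+d_y$. A network is a finite composition of affine maps and coordinatewise activations. The SCM is *neural* if $\Psi(x,e)=g(f(x),e)$ for networks $f,g$.

A point $(x_0,e_0)$ is *regular* if:

- $\Psi$ is $C^1$ near it, with $\operatorname{rank}\partial_e\Psi=d_y$ and $\partial_x\Psi\ne0$;
- $\mathbb P_X$ and $\mathbb P_E$ have positive continuous densities near $x_0$ and $e_0$.

We then call $(x_0,\Psi(x_0,e_0))$ a *regular observation*. Nothing is assumed away from this point. Some such condition is needed, since both $Y=E$ and $Y=X$ are trivially reversible.

A *window* is an open box $W\subset\mathbb R^{d}$, possibly the whole space. A *backward model on $W$* consists of a mechanism $G$ and a noise $N\in\mathbb R^k$, independent of $Y$, such that the laws of $(G(Y,N),Y)$ and $(X,Y)$ agree on $W$. The law of $N$ is arbitrary.

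**Perturbations.** We keep $\Psi$ and replace $\mathbb P_X,\mathbb P_E$ by the probability laws proportional to $e^{u}\mathbb P_X$ and $e^{v}\mathbb P_E$, where
$$u(x)=\delta e^{-|x|^2}Z_1(x),\qquad v(e)=\delta e^{-|e|^2}Z_2(e).$$
Here $\delta>0$ is arbitrary, and $Z_1,Z_2$ are independent centered stationary Gaussian fields. We use two spectral densities:

- *Matérn:* $(1+|\xi|^2)^{-s_0}$, with $s_0>\max(d_x,d_e)/2$. The paths have any prescribed number of derivatives when $s_0$ is large.
- *Analytic:* $e^{-|\xi|}$. The paths are real analytic.

In both cases, $u$ and $v$ are almost surely bounded.

### 1.2 Related Work

For scalar variables, Hoyer et al. (2009) proved generic identifiability of additive noise models, and Zhang and Hyvärinen (2009) listed the reversible post-nonlinear models. Immer et al. (2023) treated location-scale noise, and Xi et al. (2025) studied bijective scalar mechanisms. For vectors, Göbler et al. (2025) derived a tensor differential equation that reversible additive models must satisfy. Montagna and Locatello (2026) treat general invertible SCMs, using auxiliary environments. In all of these models the noise can be recovered from the observations, which corresponds to $k=d_x$.

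The closest idea to ours is due to Kocaoglu et al. (2017). For variables with $n$ states, they show that a backward noise generically needs at least $n(n-1)$ states, and that $n(n-1)+1$ states suffice. Our results are a continuous counterpart. There is no such counterpart for unrestricted mechanisms, since conditional quantile maps always give $k=d_x$. Representations by unrestricted smooth random maps were studied by Quas (1991) and Jost et al. (2015).

Several tools are borrowed. Detecting the number of variables through approximation rates goes back to Kolmogorov and Vitushkin. Genericity through random perturbation is in the spirit of Hunt et al. (1992). We use the Yomdin–Gromov–Pila–Wilkie parametrization in the form of Binyamini and Novikov (2021), and Cauchy–Schwarz decoupling as in Costello et al. (2006). The constructions use Moser's (1965) device of writing a difference of densities as a divergence, and the time- and band-limiting operators of Slepian and Pollak (1961).

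## 2 The Subcritical Case

We fix a countable collection of activations that are definable in one o-minimal expansion of the real field, and call the resulting networks *tame*. By Speissegger (1999), the collection may contain ReLU and its powers, sigmoid, tanh, softplus, ELU, SiLU and GELU together.

**Theorem 1 (Identifiability of neural SCMs).** *Perturb any model of the form of Eq. 1. Consider either*

*(a) a Matérn perturbation and tame backward networks, or*

*(b) an analytic perturbation and backward networks whose activations are all sigmoid or tanh, or all continuous and piecewise linear with finitely many pieces.*

*With probability one, no window that contains a regular observation admits a backward neural model with noise dimension $k<d_x+d_y$.*

The architecture, the weights and the law of $N$ may all depend on the perturbation. Part (b) shows that the obstruction persists when the densities are as smooth as the networks.

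**Corollary 1.** *Suppose that the forward model is neural, belongs to the class considered in Thm. 1, has a regular point, and satisfies $d_e<d_x+d_y$. Almost surely, $X\to Y$ is the only direction that admits a model in this class with fewer than $d_x+d_y$ noise coordinates.*

The noise acts on $g$ only through its image in the first layer. Hence, Thm. 1 also excludes noise of any dimension when that layer has fewer than $d$ units. The invertible setting corresponds to $k=d_x$.

**Outline of the proof.** We record the conditional law of $X$ given $Y$ on a grid with about $h^{-d}$ cells. A backward model expresses this record as a mixture of the records of the graphs $y\mapsto G(y,n)$. These lie very close to a subspace of dimension roughly $h^{-k}$, whatever the law of $N$. In contrast, a narrow bump in $u$ and a narrow bump in $v$ interact mainly in one cell, and nearly any cell in a small region can be reached this way. This makes it very unlikely that the record is close to any of the candidate subspaces.

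## 3 The Critical Case

The next two results give exact representations by networks of finite size.

**Theorem 2 (Reversal by ReLU networks).** *Let $(X,Y)$ take values in $[0,1]^d$, with a density that is positive and $C^{d_y+1}$ on the closed cube. There are a ReLU network $G$ and a noise $N\in\mathbb R^{d_x+d_y}$, independent of $Y$ and with a bounded, compactly supported density, such that $(G(Y,N),Y)$ has the law of $(X,Y)$.*

**Theorem 3 (Local reversal by sigmoid networks).** *Suppose that near $(x_0,y_0)$ the conditional law of $X$ given $Y$ has a positive real-analytic density $p(x|y)$. Some window around this point admits a backward model with $k=d_x+d_y$, whose mechanism is a sigmoid network with two hidden layers.*

Thus, once $k=d$, a local sigmoid backward model imposes no differential equation on an analytic conditional density.

**Corollary 2 (Sharpness).** *Let $X$ and $E$ be uniform on unit cubes, with $d_e=d_y$, and let $Y_j=E_j+\frac12X_1E_j(1-E_j)$. After an analytic perturbation, the least noise dimension of a backward ReLU model is almost surely exactly $d_x+d_y$. The same holds for sigmoid models on sufficiently small windows around any interior point.*

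Indeed, $e\mapsto\Psi(x,e)$ is an analytic diffeomorphism of the closed cube. Every interior point is regular, and the perturbed joint density is positive and analytic on $[0,1]^d$. Therefore, all three theorems apply.

## 4 Summary

A generic SCM cannot be reversed by a neural network with fewer than $d_x+d_y$ noise coordinates, and this number cannot be increased. The results concern exact population laws, and they perturb both the cause and the noise. We do not classify the exceptional models or treat non-tame activations, such as the sine. Sharpness is proved globally for ReLU networks and locally for sigmoid networks.

## A Analysis

### A.1 Terminology and Notations

We write $|\cdot|$ for the Euclidean norm or for Lebesgue measure, and $\pi[\varphi]=\int\varphi\,d\pi$. Constants $C,c>0$ do not depend on the scale $h\to0$. Under a $C^1$ submersion, null sets have null preimages, and Lebesgue measure on a compact set has an image with bounded density.

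**Parametrizations.** Let $I=(0,1)$. A basic cell is a product of copies of $I$ and $\{0\}$. A continuous map on a basic cell is *cellular* if its $j$-th component depends only on the first $j$ variables and is strictly increasing in the $j$-th. Such a map is injective. We use the following theorem of Binyamini and Novikov (2021).

> For every bounded definable $H:I^\ell\to\mathbb R^q$ and every $r$, there are finitely many definable cellular maps $\Xi_i$ from basic cells in $\mathbb R^\ell$ into $I^\ell$, whose images cover $I^\ell$, such that $\Xi_i$ and $H\circ\Xi_i$ are $C^r$ with bounded derivatives up to order $r$.

**Scales.** Put
$$\eta=\frac1{4d},\qquad D=h^{-1-\eta},\qquad L=h^{-1-3\eta},$$
and fix $\beta<1$ with $\beta(1+3\eta)>1+2\eta$. In each dimension $j$, fix a Schwartz probability density $\kappa$ with $\kappa(x)\le Ce^{-c|x|^\beta}$, whose Fourier transform is supported in the unit ball. One can take the normalized squared modulus of the Fourier transform of a Gevrey bump. Let $\kappa_t(x)=t^j\kappa(tx)$, and define the peaks
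$$\varphi_a(x)=e^{-|x|^2}\kappa_D(x-a),\qquad \psi_b(e)=e^{-|e|^2}\kappa_D(e-b).$$

If $\varsigma$ is the spectral density, the squared Cameron–Martin norm of $e^{-|x|^2}f$ is a constant times $\int|\hat f|^2/\varsigma$. The peaks therefore have norms at most $\Theta$, where $\Theta=D^{O(1)}$ in case (a) and $\Theta=Ce^{D}$ in case (b). Set $\varepsilon=h^{K_0}$ with $K_0\geq1$ large in case (a), and $\varepsilon=\exp(-h^{-1-2\eta})$ in case (b). For small $h$,
$$\Theta\le\varepsilon^{-1/4},\qquad e^{-cL^\beta}=o(\varepsilon^K)\quad\text{for all }c,K>0.\tag{2}$$

**Conditional laws.** Every window around a regular observation contains a rational window around it. It thus suffices to prove Thm. 1 for one fixed window $W=U_0\times V_0$, which we may shrink. Since $\Psi$ is a submersion at a regular point, we may assume that $W$ is bounded and that $\mathbb P_Y\ge c\,dy$ on $V_0$. Write $z=(x,e)$ and $\Pi(z)=(x,\Psi(z))$. Fix a nonempty bounded open set $O$ of regular points with $\Pi(O)\subset W$. The map $\Pi$ is a submersion on $O$.

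Let $\pi_y$ be the unperturbed law of $(X,E)$ given $Y=y$, with marginals $\pi_y^X,\pi_y^E$. The perturbed conditional law is
$$\pi_y^{u,v}=e^{u+v}\pi_y\big/\pi_y[e^{u+v}].$$
Define the finite measures
$$\mu=\int_{V_0}\pi_y\,dy,\qquad \nu(dx,de,dy)=\pi_y^X(dx)\,\pi_y^E(de)\,1_{V_0}(y)\,dy.$$
If $\omega$ is the density of $1_{V_0}dy$ with respect to $\mathbb P_Y$, then $\mu=(\omega\circ\Psi)\,\mathbb P_{X,E}$. Hence, on $O$, $\mu$ has a Lebesgue density $\varrho$ that is positive almost everywhere.

**Records.** A *frame* is a triple of closed cubes $U\subset\mathbb R^{d_x}$, $U'\subset\mathbb R^{d_e}$, $V\subset\mathbb R^{d_y}$ such that
$$Q:=U\times U'\subset O,\qquad U\times V\subset W,\qquad\Psi(Q)\subset V,$$
and the side of $V$ is an integer multiple of the side of $U$. Along a sequence $h\to0$, divide $U\times V$ into a family $\mathcal B$ of cubes of side $h$. Put $\chi_B=1_B*\kappa_L$ for $B\in\mathcal B$. These functions are nonnegative and entire, and
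$$\sum_B\chi_B\le1,\qquad\|\chi_B\|_{C^r}\le C_rL^r,\qquad|\chi_B(\zeta)|\le e^{L|\operatorname{Im}\zeta|}.\tag{3}$$
The last inequality is the standard growth bound for bounded band-limited functions. By Eq. 2, for every $K$,
$$\sup\{\chi_B(x,y):x\notin U_0,\ B\in\mathcal B\}=o(\varepsilon^K).\tag{4}$$
The records of a conditional law and of a graph are the following vectors in $\mathbb R^{\mathcal B}$:
$$F(u,v)_B=\int_{V_0}\pi_y^{u,v}[\chi_B(\cdot,y)]\,dy,\qquad m(G,n)_B=\int_{V_0}\chi_B(G(y,n),y)\,dy.$$
We denote the coordinate vectors of $\mathbb R^{\mathcal B}$ by $\mathbf e_B$.

### A.2 Proofs for the Results

The first lemma uses the assumption that the effect depends on the cause.

**Lemma 1.** *There is $c_0>0$ such that, for every $\gamma>0$, some frame satisfies*
$$\nu(Q\times V)\le\gamma|Q|,\qquad|\{z\in Q:\varrho(z)<c_0\}|\le\gamma|Q|.$$

*Proof.* Let $\lambda$ be the image of Lebesgue measure on $O$ under $z\mapsto(z,\Psi(z))$. We first show that $\nu$ and $\lambda$ are mutually singular. Let $\mathcal N\subset\mathbb R^d$ be a null Borel set that carries the singular part of $\pi^X_y(dx)1_{V_0}dy$. The measure $\lambda$ is carried by
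$$\Gamma=\{(z,\Psi(z)):z\in O,\ \Pi(z)\notin\mathcal N\}.$$
For fixed $(e,y)$, the $x$-section of $\Gamma$ is Lebesgue null, because $\partial_x\Psi\neq0$ on $O$. It also avoids the section $\mathcal N_y$. For almost every $y$, the measure $\pi_y^X$ is absolutely continuous outside $\mathcal N_y$. Hence, $\nu(\Gamma)=0$.

By Besicovitch's differentiation theorem, for almost every $z_*\in O$, the ball of radius $\rho$ around $(z_*,\Psi(z_*))$ has $\nu$-measure negligible compared with its $\lambda$-measure. The latter is $O(\rho^{d_x+d_e})$. Choose such a $z_*$ that is also a density point of $\{\varrho\ge c_0\}$ for some $c_0>0$. Let $Q$ be the cube of side $\rho$ centered at $z_*$. Let $V$ be centered at $\Psi(z_*)$, with side a fixed large integer multiple of $\rho$. Any sufficiently small $\rho$ works. ∎

**Lemma 2 (Anti-concentration).** *For all $A\in\mathbb N$ and $R>0$, there is a frame with the following property. For all small $h$ and every subspace $S\subset\mathbb R^{\mathcal B}$ with $\dim S\le h^{-d+\eta}$, the event*
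$$\mathcal E_S=\{\|u\|_\infty,\|v\|_\infty\le R,\ \operatorname{dist}(F(u,v),S)\le\varepsilon\}$$
*has probability at most $C\varepsilon^{A/16}$, with $C$ independent of $S$.*

*Proof.* Take the frame of Lem. 1, with $\gamma$ to be chosen.

*Step 1: two peaks interact in one cell.* For $z=(a,b)\in Q$, let $B(z)$ be a cell containing $\Pi(z)$. Let $J_z(u,v)$ be the mixed second derivative of $F$ in the directions $\varphi=\varphi_a$ and $\psi=\psi_b$. With $\pi=\pi_y^{u,v}$, its $B$-th coordinate is
$$\int_{V_0}\Big(\pi[\chi_B\varphi\psi]-\pi[\chi_B\varphi]\pi[\psi]-\pi[\chi_B\psi]\pi[\varphi]-\pi[\chi_B]\pi[\varphi\psi]+2\pi[\chi_B]\pi[\varphi]\pi[\psi]\Big)dy.$$
Write $J_z=t_z\mathbf e_{B(z)}+r_z$, where $t_z=\int_{V_0}\pi[\chi_{B(z)}\varphi\psi]\,dy$. With $\chi=\sum_B\chi_B$, define
$$\varrho_h(z)=\mu[\varphi\psi],\qquad \ell_h(z)=\mu[(1-\chi_{B(z)}\circ\Pi)\varphi\psi],$$
$$q_h(z)=\int_{V_0}\Big(\pi_y[\chi\varphi]\pi_y[\psi]+\pi_y[\chi\psi]\pi_y[\varphi]+\pi_y[\chi]\pi_y[\varphi\psi]+2\pi_y[\chi]\pi_y[\varphi]\pi_y[\psi]\Big)dy.$$
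If $\|u\|_\infty,\|v\|_\infty\le R$, then $e^{-4R}\pi_y\le\pi\le e^{4R}\pi_y$. Also, $\pi_y$ is carried by $\{\Psi=y\}$ for almost every $y$. Therefore, simultaneously for all such $u,v$,
$$t_z\ge e^{-4R}(\varrho_h(z)-\ell_h(z)),\qquad|r_z|\le e^{12R}(\ell_h(z)+q_h(z)).\tag{5}$$

We claim that
$$\varrho_h\to e^{-|z|^2}\varrho\ \text{ in }L^1(Q),\qquad\int_Q\ell_h\to0,\qquad\limsup\int_Qq_h\le5\nu(Q\times V).\tag{6}$$
The first limit is the convergence of an approximate identity.

For the second, the points at distance more than $h^{1+\eta/2}$ from $z$ contribute $o(1)$ to $\int_Q\ell_h$, since $Dh^{1+\eta/2}\to\infty$. If $\Pi(z)$ is at distance at least $h^{1+\eta/4}$ from the boundary of its cell, then $1-\chi_{B(z)}\circ\Pi=o(1)$ uniformly at the remaining points. The other $z\in Q$ form a set of measure $O(h^{\eta/4})$. On that set we use $\ell_h\le\varrho_h$ and the first limit.

For the third, the functions $\int_U\varphi_a\,da$, $\int_{U'}\psi_b\,db$ and $\chi$ are bounded by $1$. Their pointwise upper limits are at most $1_U$, $1_{U'}$ and $1_{U\times V}$. By Fubini's theorem and the reverse Fatou lemma, each product in $q_h$ contributes at most
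$$\int_V\pi_y^X(U)\pi_y^E(U')\,dy=\nu(Q\times V).$$
The coefficients of these products sum to $5$. This proves Eq. 6.

*Step 2: choosing peaks that avoid $S$.* Put $c_1=\frac12e^{-4R}c_0\inf_Oe^{-|z|^2}$, which does not depend on $\gamma$. Draw $a_1,\dots,a_A\in U$ and $b_1,\dots,b_A\in U'$ independently and uniformly, and let $z_{ij}=(a_i,b_j)$. By Eqs. 5 and 6 and Markov's inequality,
$$t_{z_{ij}}\ge c_1,\qquad|r_{z_{ij}}|\le\frac{c_1}{4A}\qquad\text{for all }i,j\text{ and all }\|u\|_\infty,\|v\|_\infty\le R,\tag{7}$$
except with probability $A^2\gamma(1+20Ae^{12R}/c_1)+o(1)$. Fix $\gamma$ so that this is eventually below $1/2$.

Since $\Psi(a,\cdot)$ is a submersion, the points $\Pi(z_{ij})$ are almost surely distinct. Their cells are thus distinct with probability $1-o(1)$. Moreover, $B(z_{ij})$ equals any given cell with probability at most $Ch^d$. If $P_S$ is the orthogonal projection onto $S$, then
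$$\mathbb E\sum_{i,j}|P_S\mathbf e_{B(z_{ij})}|^2\le CA^2h^d\dim S\le CA^2h^\eta.$$
For small $h$, we can therefore fix distinct $a_i$ and distinct $b_j$ such that Eq. 7 holds, the cells are distinct, and the last sum is at most $1/4$. By Cauchy–Schwarz, every $w$ in the span of the $\mathbf e_{B(z_{ij})}$ then satisfies $\operatorname{dist}(w,S)\ge|w|/2$.

*Step 3: decoupling.* Distinct translates of $\kappa_D$ are linearly independent. We may thus decompose the Gaussian fields as
$$u=u_0+\sum_i\alpha_i\varphi_{a_i},\qquad v=v_0+\sum_j\beta_j\psi_{b_j}.$$
The four summands are independent, and each finite sum is a standard Gaussian in an $A$-dimensional subspace of the Cameron–Martin space. Condition on $u_0,v_0$. Let $\alpha',\beta'$ be independent copies of the coefficient vectors, and put $\bar\alpha=\alpha-\alpha'$ and $\bar\beta=\beta-\beta'$.

Suppose that all four pairs $(\alpha,\beta),(\alpha',\beta),(\alpha,\beta'),(\alpha',\beta')$ lie in $\mathcal E_S$. The alternating sum of the four values of $F$ is then within $4\varepsilon$ of $S$. It equals $\sum_{i,j}\bar\alpha_i\bar\beta_j\bar J_{ij}$, where $\bar J_{ij}$ is the average of $J_{z_{ij}}$ over the rectangle with these corners. Eq. 7 holds on the whole rectangle by convexity. Hence,
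$$4\varepsilon\ge\frac{c_1}2|\bar\alpha||\bar\beta|-\frac{c_1}{4A}\sum_{i,j}|\bar\alpha_i\bar\beta_j|\ge\frac{c_1}4|\bar\alpha||\bar\beta|.$$
So one of $|\bar\alpha|,|\bar\beta|$ is at most $C\sqrt\varepsilon$.

The Cameron–Martin norm of $\sum_i\bar\alpha_i\varphi_{a_i}$ is at most $\sqrt A\,\Theta|\bar\alpha|$. By Eq. 2,
$$\mathbb P(|\bar\alpha|\le C\sqrt\varepsilon)\le C'(\Theta\sqrt\varepsilon)^A\le C'\varepsilon^{A/4},$$
and the same holds for $\bar\beta$. Two applications of Cauchy–Schwarz show that all four pairs lie in $\mathcal E_S$ with probability at least $\mathbb P(\mathcal E_S\mid u_0,v_0)^4$. The lemma follows. ∎

We now turn to backward models. The next lemma writes the integrals over a definable family of graphs as smooth functions of finitely many definable parameters.

**Lemma 3.** *Let $H:I^p\times I^\ell\to\mathbb R^q$ be bounded and definable, and let $r\ge1$. There are a bounded definable $\tau:I^p\to\mathbb R^M$ and a bounded linear map $\mathcal T:C_b^r(\mathbb R^q)\to C_b^r(\mathbb R^M)$ such that*
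$$\int_{I^\ell}\chi(H(t,y))\,dy=(\mathcal T\chi)(\tau(t))\qquad\text{for all }t\text{ and }\chi.$$

*Proof.* It suffices to treat $\ell=1$ and then integrate one variable at a time. Take charts $\Xi_i(t',s)=(\Xi_i'(t'),\zeta_i(t',s))$ of order $r+2$ for $H$. Discard those whose last factor is $\{0\}$. For each $t$, consider the indices $i$ with $t\in\operatorname{im}\Xi_i'$. The open intervals $\zeta_i((\Xi_i')^{-1}(t),I)$ cover $I$ up to finitely many points. Cut $I$ at all their endpoints, and assign each piece to the first interval that contains it. The number of pieces is bounded.

For each pair $(i,j)$, record in $\tau(t)$ a triple $(t',s_-,s_+)$. If the $j$-th piece is assigned to $i$, then $t'=(\Xi_i')^{-1}(t)$, and $(s_-,s_+)$ is the preimage of the piece under $\zeta_i(t',\cdot)$. Otherwise, the triple is zero. This $\tau$ is bounded and definable, and the integral is the sum over $(i,j)$ of
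$$\int_{s_-}^{s_+}\chi(H\circ\Xi_i(t',s))\,\partial_s\zeta_i(t',s)\,ds.$$
Extend $H\circ\Xi_i$ and $\zeta_i$ from their cells to compactly supported $C^{r+1}$ maps. Each term is then a function of $(t',s_-,s_+)$ with $C^r$ norm at most $C\|\chi\|_{C^r}$. ∎

**Lemma 4 (Few small subspaces).** *The backward mechanisms of Thm. 1 with $k<d$ split into countably many families with the following property. Each family has an exponent $K$ such that, for every frame and all small $h$, there is a list of at most $\varepsilon^{-K}$ subspaces of dimension at most $h^{-d+\eta}$. For every $G$ in the family, some listed $S$ satisfies*
$$\sup_{n\in\mathbb R^k}\operatorname{dist}(m(G,n),S)\le\varepsilon/2.$$

*Proof.* We will use
$$(1+4\eta)k\le(1+1/d)(d-1)=d-4\eta.\tag{8}$$

**Case (a).** Each architecture gives one definable family $G_\theta$, with $\theta\in\mathbb R^p$. Compose $G_\theta$ with the nearest-point projection onto $\overline{U_0}$. By Eq. 4, this changes $m$ by $o(\varepsilon)$. Identify $\mathbb R^p\times\mathbb R^k$ with $I^{p+k}$ through a coordinatewise semialgebraic bijection, and identify $V_0$ with $I^{d_y}$ affinely. Fix $r$ with $\eta r-d>K_0$. Lem. 3 gives $m(G_\theta,n)_B=(\mathcal T\chi_B)(\tau(\theta,n))$.

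Parametrize $\tau$ by cellular charts $(t,s)\mapsto(\theta_i(t),n_i(t,s))$ of order $r$. By Eq. 3, the record $m_i(t,s)$ in each chart has derivatives up to order $r$ bounded by $Ch^{-d}L^r$. For fixed $t$, divide the $s$-cell into cubes of side comparable to $h^{1+4\eta}$. On each cube, a Taylor polynomial of degree $r-1$ has error at most
$$Ch^{-d}(Lh^{1+4\eta})^r=Ch^{\eta r-d}=o(\varepsilon).$$
The coefficients of all these polynomials span a space $S_{i,t}$ of dimension $O(h^{-(1+4\eta)k})$.

Given $\theta$, each chart has at most one $t$ with $\theta_i(t)=\theta$. Round it to a grid point of the cell, with mesh a fixed power of $h$ so small that $m_i$ changes by $o(\varepsilon)$. Let $S$ be the sum of the corresponding spaces $S_{i,t}$. There are $h^{-O(1)}$ possible sums, with an exponent independent of the frame. Eq. 8 bounds their dimensions.

**Case (b).** For each family, we will find constants $w,M$, a number $1\le T\le h^{-2}$, and maps $\Phi_\theta:\mathbb R^w\to\mathbb R^{\mathcal B}$, with $\theta$ in a fixed compact cube, such that:

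1. For every $G$, there are a $\theta$ and at most $M$ affine planes of dimension at most $k$ with the following property. Every $m(G,n)$ is within $o(\varepsilon)$ of a sum of at most $M$ terms $\pm\Phi_\theta(s)$, where each $s$ lies in $[-T,T]^w$ and on one of the planes.
2. On $[-2T,2T]^w$, $\Phi_\theta(s)$ is Lipschitz in $(\theta,s)$ with constant $h^{-O(1)}$.
3. This cube is covered by $O(\log^w(1/h))$ boxes. After a box is rescaled to $[-1,1]^w$, $\Phi_\theta$ is holomorphic and bounded by $e^{CL}$ on a fixed complex neighborhood of it.

These properties suffice. Describe each plane by a point of $[-T,T]^w$ and an orthonormal basis. Round these data and $\theta$ to a grid of mesh $\varepsilon^2$. This moves each term by $h^{-O(1)}\varepsilon^2=o(\varepsilon)$. It leaves at most $\varepsilon^{-K}$ possibilities, where $K$ depends only on the number of rounded coordinates.

By property 3, a truncated Chebyshev expansion of degree $O(L)$ approximates $\Phi_\theta$ on each box with error $e^{-L}=o(\varepsilon)$. On a plane of dimension at most $k$, the values of such a polynomial span a space of dimension $O(L^k)$. Let $S$ be the sum of these spaces over the boxes and the rounded planes. By Eq. 8, $\dim S\le h^{-d+\eta}$ for small $h$.

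It remains to verify properties 1–3.

*Piecewise linear networks.* For each $M_0$, take the family of maps that are affine on each part of a partition of $\mathbb R^{d_y+k}$ into at most $M_0$ sets, each defined by at most $M_0$ strict or weak linear inequalities. Up to null sets, $\{y\in V_0:G(y,n)\in U_0\}$ is a disjoint union of polytopes $\{y:A_iy\le b_i+A_i'n\}$, with $G$ affine on each. A vertex solves a nonsingular square subsystem. Hence, the vertex and the value of $G$ there are given by one of boundedly many affine functions of $n$.

Triangulate the polytopes without adding vertices. For a tuple $s=((x_j,y_j))_{j=0}^{d_y}$, put
$$\Phi(s)_B=\det(y_1-y_0,\dots,y_{d_y}-y_0)\int_\Delta\chi_B\Big(\sum_jt_j(x_j,y_j)\Big)dt_1\cdots dt_{d_y},$$
where $\Delta=\{t_j\ge0,\ \sum_j t_j=1\}$. Each simplex contributes $\pm\Phi(s)$ to $m(G,n)$, and Eq. 4 controls the rest of $V_0$. This gives property 1 with constant $T$. Properties 2 and 3 follow from Eq. 3, with a single box.

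*Sigmoid networks.* Let $\sigma$ be the sigmoid, of which tanh is an affine modification. If the outer network is not affine, then
$$G(y,n)=\Gamma_\theta\big(\sigma(f_\theta(y)+A_0n)\big),$$
where $\Gamma_\theta,f_\theta$ are networks and $A_0$ is a $w\times k$ matrix. A family is given by an architecture and an integer bound on the entries of $\theta$. The matrix $A_0$ is unrestricted. Put $T=h^{-2}$ and
$$\Phi_\theta(s)_B=\int_{V_0}\chi_B\big(\Gamma_\theta(\sigma(f_\theta(y)+s)),y\big)\,dy.$$
Clipping the coordinates of $s=A_0n$ to $[-T,T]$ changes this vector by $h^{-O(1)}e^{-T}=o(\varepsilon)$. The clipped range of $A_0$ lies in at most $3^w$ affine planes of dimension at most $k$. This gives property 1, and Eq. 3 gives property 2.

For property 3, use products of the intervals $[-1,1]$ and $\pm[2^j,2^{j+1}]$, $j\ge0$. Suppose that a complex coordinate $s_i$ is within $\delta_1|J|$ of such an interval $J$, where $\delta_1$ is small. Then $\zeta=f_\theta(y)_i+s_i$ satisfies $|\operatorname{Im}\zeta|\le C\delta_1(1+|\operatorname{Re}\zeta|)$. The formula $\sigma'(\zeta)=1/(4\cosh^2(\zeta/2))$ gives $|\sigma'(\zeta)|\le Ce^{-|\operatorname{Re}\zeta|}$ whenever $|\operatorname{Im}\zeta|\le1$ or $|\operatorname{Re}\zeta|\ge1$. Integrating vertically,
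$$|\sigma(\zeta)-\sigma(\operatorname{Re}\zeta)|\le C\delta_1.$$
By compactness, the maps $\Gamma_\theta$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,1]^w$. For a small fixed $\delta_1$, property 3 now follows from Eq. 3.

If the outer network is affine, then $G=f_\theta(y)+A_0n$. We use $\Phi_\theta(s)_B=\int_{V_0}\chi_B(f_\theta(y)+s,y)\,dy$ and a large constant $T$. By Eq. 4, this vector is $o(\varepsilon)$ outside $[-T,T]^{d_x}$, which gives property 1. Properties 2 and 3 follow from Eq. 3. ∎

**Proof of Thm. 1.** Fix a family of Lem. 4, its exponent $K$, and $R\in\mathbb N$. Choose $A>16K$, and then the frame of Lem. 2.

Suppose that $\|u\|_\infty,\|v\|_\infty\le R$ and that $(G,N)$ is a backward model on $W$, with $G$ in the family. The perturbed law of $Y$ dominates Lebesgue measure on $V_0$. Hence, for almost every $y\in V_0$, the law of $G(y,N)$ agrees on $U_0$ with the $X$-marginal of $\pi_y^{u,v}$. By Eq. 4, for small $h$,
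$$|F(u,v)-\mathbb E_N\,m(G,N)|\le\varepsilon/2.$$
The distance to a subspace is convex, so $\mathcal E_S$ occurs for some listed $S$. The union of these events has probability at most $C\varepsilon^{A/16-K}$, which tends to zero. A countable union over the families, the bounds $R$ and the rational windows completes the proof. ∎

**Proof of Thm. 2.** Let $K=[0,1]^{d_y}$ and $\mathbb T=(\mathbb R/\mathbb Z)^{d_x}$. Extend the joint density slightly in $y$ and normalize it in $x$. This defines a positive $p(x|y)$ for $y$ in a neighborhood of a closed cube $K'$ whose interior contains $K$.

The fold $\Lambda(x)_j=2\operatorname{dist}(x_j,\mathbb Z)$ maps the uniform law on $\mathbb T$ to the uniform law on the cube. It therefore maps the density $P(x,y)=p(\Lambda(x)|y)$ to $p(\cdot|y)$. For a function $H$, let $\|H\|$ be the maximum over $\mathbb T\times K'$ of the absolute values of its $y$-derivatives of orders $0$ to $d_y+1$. These derivatives of $P$ are continuous.

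For $\phi:\mathbb R^{d_y}\to\mathbb R^{d_x}$, define
$$\mathcal R_\phi q(x,y)=\int q\big(a,x-\phi(y-a)\big)\,da.\tag{9}$$
If $(a,b)$ has density $q$, this is the density of $b+\phi(y-a)$. We will obtain a finite decomposition
$$P=\sum_l\mathcal R_{\phi_l}q_l\quad\text{on }\mathbb T\times K,\tag{10}$$
with continuous piecewise linear $\phi_l$ and bounded, compactly supported $q_l\ge0$.

*Step 1: approximation.* Choose $\delta_0>0$ such that $P'=P-d_x\delta_0$ is positive for $y$ near $K'$. Its mass in $x$ is $M=1-d_x\delta_0$. Let $T(y,\cdot)$ be the Knothe–Rosenblatt map from the uniform law on $[0,1]^{d_x}$ to $P'(\cdot,y)/M$. It is jointly continuous. For a nonnegative smooth mollifier $\vartheta(a,b)$,
$$P'*\vartheta=M\int_{[0,1]^{d_x}}\mathcal R_{T(\cdot,t)}\vartheta\,dt,$$
and $\|P'*\vartheta-P'\|\to0$ as the support of $\vartheta$ shrinks.

Since $\mathcal R_\phi\vartheta(x,y)=\int\vartheta(y-a,x-\phi(a))\,da$, the map $\phi\mapsto\mathcal R_\phi\vartheta$ is continuous from the uniform norm to $\|\cdot\|$. Replace the $t$-integral by a Riemann sum, and each $T(\cdot,t)$ by a piecewise linear approximation. This gives a function $P''$ of the form of Eq. 10, of mass $M$, such that $H=P'-P''$ has arbitrarily small norm. The mean of $H$ in $x$ is zero.

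*Step 2: exact correction.* Let $H_j$ be the average of $H$ over $x_1,\dots,x_j$, with $H_0=H$. The functions $F_j=\int_0^{x_j}(H_{j-1}-H_j)\,dx_j$ are periodic, and $\sum_j\partial_{x_j}F_j=H$. Multiply them by a fixed smooth cutoff in $y$ that equals $1$ on $K$ and is supported inside $K'$. Define
$$\tilde q_j(a,b)=-\Big[\partial_{y_1}\cdots\partial_{y_{d_y}}\Big(\partial_{x_j}+\sum_i\partial_{y_i}\Big)F_j\Big](b,a),\qquad\phi_j(t)=(\min_it_i)_+\,\mathbf e_j.$$
The function $\tilde q_j$ is continuous, satisfies $|\tilde q_j|\le C\|H\|$, and has zero integral in $a$. With $\mathbf 1=(1,\dots,1)$,
$$\begin{aligned}
\mathcal R_{\phi_j}\tilde q_j(x,y)&=\int\big[\tilde q_j(y-t,x-\phi_j(t))-\tilde q_j(y-t,x)\big]dt\\
&=-\partial_{x_j}\int_0^\infty\!\!\int_{t\ge s\mathbf 1}\tilde q_j(y-t,x-s\mathbf e_j)\,dt\,ds\\
&=\partial_{x_j}\int_0^\infty\Big[\Big(\partial_{x_j}+\sum_i\partial_{y_i}\Big)F_j\Big](x-s\mathbf e_j,y-s\mathbf 1)\,ds\\
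&=\partial_{x_j}F_j(x,y).
\end{aligned}$$
If $\|H\|$ is small, then $q_j=\tilde q_j+\delta_01_{K'}(a)/|K'|$ is nonnegative. On $\mathbb T\times K$, we have $\sum_j\mathcal R_{\phi_j}q_j=H+d_x\delta_0$. Adding $P''$ proves Eq. 10.

*Step 3: a single network.* Integrating Eq. 10 in $x$ gives $\sum_l\int q_l=1$. Represent $b$ in $[0,1)^{d_x}$, so that all the $q_l$ are supported in one closed box of $\mathbb R^d$. Take disjoint translates $B_l$ of this box by vectors $n_l$, and give $N$ the density $\sum_lq_l(\cdot-n_l)$.

On $K\times B_l$, set $G_l(y,n_l+(a,b))=\Lambda(b+\phi_l(y-a))$. By clipping the argument of $\Lambda$ to a large box, extend $G_l$ to a continuous piecewise linear map with finitely many pieces and values in $[0,1]^{d_x}$. For large $C$, the map
$$G(y,n)=\sum_l\big(G_l(y,n)-C\operatorname{dist}_\infty(n,B_l)\mathbf 1\big)_+$$
equals $G_l$ on $K\times B_l$. Hence, $G(y,N)$ has density $p(\cdot|y)$ for every $y\in K$. Every continuous piecewise linear map with finitely many pieces is a ReLU network (Arora et al., 2018, Thm. 2.1). ∎

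### A.3 An Extension of Thm. 2 to Sigmoid Networks

Sigmoid networks have no corners, so we invert Eq. 9 by Fourier division.

**Lemma 5.** *There are a Schwartz function $\phi:\mathbb R^{d_y}\to\mathbb R$, computed by a sigmoid network with two hidden layers, a closed cube $\Omega\subset\mathbb R^{d_y}\setminus\{0\}$, and $\xi_0>0$, such that*
$$\mathfrak m(\xi,w)=\int(e^{-i\xi\phi(t)}-1)e^{i\xi w\cdot t}\,dt$$
*satisfies $|\mathfrak m(\xi,w)|\ge c|\xi|^{-d_y/2}$ for $w\in\Omega$ and $|\xi|\ge\xi_0$.*

*Proof.* Choose $b_0$ with $\sigma^{(d_y)}(b_0)\neq0$, and let $\tau(s)=\delta_2(\sigma(s+1)-\sigma(s))$. The network
$$\sum_{S\subset\{1,\dots,d_y\}}(-1)^{d_y-\#S}\sigma\Big(b_0+\sum_{i\in S}\tau(t_i)\Big)=\prod_i\tau(t_i)\int_{[0,1]^{d_y}}\sigma^{(d_y)}\Big(b_0+\sum_is_i\tau(t_i)\Big)ds$$
is a Schwartz function. It has a constant sign for small $\delta_2>0$, so its normalized dilates form an approximate identity. Convolving them with $\phi_0(t)=e^{-|t|^2/2}$ and taking Riemann sums gives Schwartz networks $\phi$ arbitrarily close to $\phi_0$ in $C^2_b$.

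For small $w_0\ne0$, the equation $\nabla\phi_0(t)=w_0$ has exactly two solutions, with radii on either side of $1$. At radius $r$, we have $|\det D^2\phi_0|=|1-r^2|e^{-d_yr^2/2}$. The two values are nonzero, and they tend to $1$ and $0$ as $w_0\to0$. Fix $w_0$ for which they differ. For $\phi$ close to $\phi_0$ and $w$ in a small cube $\Omega$ around $w_0$, the phase $w\cdot t-\phi(t)$ still has exactly two critical points. Both are nondegenerate, and their absolute Hessian determinants differ.

Let $\theta$ be a smooth compactly supported cutoff that equals $1$ on a ball outside which $|\nabla\phi|\le\min_\Omega|w|/2$. Then
$$\mathfrak m=\int\theta e^{i\xi(w\cdot t-\phi)}dt-\int\theta e^{i\xi w\cdot t}dt-i\xi\int_0^1\!\!\int(1-\theta)\phi\,e^{i\xi(w\cdot t-s\phi)}dt\,ds.$$
By integration by parts, the last two terms decay faster than any power of $|\xi|$. By stationary phase, the first is a sum of two terms of moduli $(2\pi/|\xi|)^{d_y/2}|\det D^2\phi|^{-1/2}$, with error $O(|\xi|^{-d_y/2-1})$ uniformly on $\Omega$. The moduli differ, which gives the bound. ∎

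**Lemma 6.** *There are $\rho>1$ and $C$ with the following property. Let $H$ be holomorphic and bounded by $1$ on the polydisc of radius $\rho$ in $\mathbb C^d$, and real at real points. Then $H=\mathcal R_{\phi\mathbf e_1}q$ on $[-1,1]^d$, for a real $q$ with $|q(a,b)|\le C(1+|a|)^{-d_y-1}$.*

*Proof.* Write $x=(x_1,x')$. We treat $x'\in[-1,1]^{d_x-1}$ as a parameter and suppress it. All operations below are linear in $H$, and all bounds are uniform in $H$ and $x'$.

*Step 1: a superposition of hyperplanes.* Expand
$$H=\sum_{j\ge0}\sum_{|\alpha|\le j}H_{j\alpha}x_1^{j-|\alpha|}y^\alpha,\qquad|H_{j\alpha}|\le\rho^{-j},$$
where $|\alpha|$ is the order of the multi-index $\alpha$. Fix a nonzero smooth $\vartheta\ge0$ supported inside $\Omega$. Expansion in Legendre polynomials, on a cube where $\vartheta$ is bounded below, shows that the Gram matrix $(\int\vartheta\,w^{\alpha+\alpha'}dw)_{|\alpha|,|\alpha'|\le j}$ has least eigenvalue at least $C^{-j-1}$.

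Inverting it gives functions $\vartheta_{j\alpha}$, each equal to $\vartheta$ times a polynomial of degree at most $j$, such that
$$\int\vartheta_{j\alpha}(w)(x_1-w\cdot y)^j\,dw=x_1^{j-|\alpha|}y^\alpha,\qquad\|\vartheta_{j\alpha}\|_{C^\ell}\le C_\ell\, C_*^{\,j},$$
with $C_*$ independent of $\ell$. Let $T$ bound $|x_1-w\cdot y|$ for $(x,y)\in[-1,1]^d$ and $w\in\Omega$. For large $\rho$, the series $Q(w,s)=\sum H_{j\alpha}\vartheta_{j\alpha}(w)s^j$ converges with all its derivatives for $|s|\le T+2$. On the cube,
$$H(x,y)=\int_\Omega Q(w,x_1-w\cdot y)\,dw.\tag{11}$$

*Step 2: removing low frequencies.* Let $0\le\theta\le1$ be smooth, equal to $1$ on $[-T,T]$ and supported in $[-T-1,T+1]$. Let $\mathcal P$ be a Fourier multiplier in $s$ whose symbol is smooth, compactly supported, takes values in $[0,1]$, and equals $1$ for $|\xi|\le\xi_0+1$.

The operator $\theta\mathcal P$ is compact on $L^2(\mathbb R)$, so it attains its norm. This norm is less than $1$, since no nonzero function is both band-limited and compactly supported. Put
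$$Q_1=(\mathrm{Id}-\theta\mathcal P)^{-1}(\theta Q),\qquad Q_2=Q_1-\mathcal PQ_1.$$
The identity $Q_1=\theta Q+\theta\mathcal PQ_1$ shows that $Q_1$ is smooth and compactly supported, and that $Q_2=Q$ for $|s|\le T$. The function $Q_2$ is Schwartz, and its Fourier transform in $s$ vanishes for $|\xi|\le\xi_0+1$.

*Step 3: division.* Define
$$q(a,b_1)=\frac1{2\pi}\int_\Omega\int_{\mathbb R}\frac{\widehat{Q_2}(w,\xi)}{\mathfrak m(\xi,w)}\,e^{i\xi(b_1-w\cdot a)}\,d\xi\,dw.$$
All derivatives of $\mathfrak m$ grow at most polynomially in $\xi$. By Lem. 5, the same holds for $1/\mathfrak m$ on the support of the numerator. The substitution $\xi'=-\xi w$ thus exhibits $q$ as the inverse Fourier transform of a Schwartz function that vanishes near $\xi'=0$. Hence, $q$ has the required decay, and $\int q\,da=0$.

Since $|e^{-i\xi\phi}-1|\le|\xi\phi|$, Fubini's theorem gives
$$\mathcal R_{\phi\mathbf e_1}q=\int\big[q(y-t,x_1-\phi(t))-q(y-t,x_1)\big]dt=\int_\Omega Q_2(w,x_1-w\cdot y)\,dw.$$
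By Eq. 11, this equals $H$ on the cube. Take the real part of $q$, and set $q=0$ when the suppressed parameter lies outside $[-1,1]^{d_x-1}$. ∎

**Proof of Thm. 3.** Networks are closed under affine changes of input and output. We may therefore use the coordinates $(x-x_0)/\lambda$ and $(y-y_0)/\lambda$. The conditional density becomes $p_\lambda(1+H)$, where $p_\lambda=\lambda^{d_x}p(x_0|y_0)$. As $\lambda\to0$, both $p_\lambda$ and the supremum of $|H|$ on the polydisc of Lem. 6 tend to zero.

Let $q_0(a)$ be the probability density proportional to $(1+|a|)^{-d_y-1}$, and let $T_1=1+\sup|\phi|$. For small $\lambda$, Lem. 6 gives $q$ with $|q|\le q_0$ and $\mathcal R_{\phi\mathbf e_1}q=H$ on $[-1,1]^d$. The function
$$q_1(a,b)=p_\lambda\,\big(q_0(a)+q(a,b)\big)\,1_{[-T_1,T_1]^{d_x}}(b)$$
is nonnegative and has mass less than $1$ for small $\lambda$. On the cube, it satisfies $\mathcal R_{\phi\mathbf e_1}q_1=p_\lambda(1+H)$.

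Complete $q_1$ to a probability law by placing the remaining mass at $(a,b)=(0,(T_1+1)\mathbf e_1)$. The graph of this noise value misses the cube. Thus, $b+\phi(y-a)\mathbf e_1$ is a backward model on $(-1,1)^d$.

Finally, let $\iota(t)=C(\sigma(\sigma(t))-\sigma(1/2))$. This function is strictly increasing, and its range contains $[-T_1-1,T_1+1]$ for large $C$. Take $N=(a,b')$ with $b'_j=\iota^{-1}(b_j)$. Then
$$G(y,N)=\iota(b')+\phi(y-a)\mathbf e_1$$
is a sigmoid network with two hidden layers, and its noise has $d_x+d_y$ coordinates. ∎
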